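# Optimal Kernel Caching for SVMs with Well-Conditioned Nonnegative Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many kernel columns an SVM solver with limited memory must compute. We consider entrywise nonnegative kernel matrices with eigenvalues in a fixed positive interval containing $[1/2,3/2]$, and a fixed box bound $C\ge2$. With $\ell$ samples, $\ell^{1+a}$ bits of memory ($0<a<1$) and relative accuracy $\ell^{-b}$, the worst-case number is $(\lceil b/a\rceil+o(1))\ell$ whenever $b/a$ is not an integer. The lower bound is unconditional. It covers every randomized solver that accesses the data through whole kernel columns, however adaptively it chooses them. The upper bound replaces the usual column cache by a sparse sample of the matrix. For the Gaussian kernel, with $a$ fixed and $b>2$, we obtain bounds that match up to a constant factor. Finally, we show that greedy coordinate descent with a column cache, serial or asynchronous, is suboptimal on the nonnegative class by a factor $\Omega(\log\ell)$.

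## 1 Introduction

Kernel caching is the standard way to train an SVM whose kernel matrix does not fit in memory. The solver keeps some columns and recomputes the others when it needs them. You et al. [1] combine such a cache with asynchronous greedy coordinate descent (Asy-GCD), and give a linear convergence rate that depends on the norm $L$ of the kernel matrix. Their covtype example has two notable features. The cache holds only a small part of the matrix, and they report $L=21.43$ for a dataset of 464,810 samples.

This suggests asking what the best use of that memory is when the kernel is nonnegative and $L$ is small. Could another selection rule or cache design beat a linear rate, and by how much? A lower bound must deal with two difficulties. The solver may store any function of the columns it has seen. It may also return to any column at any time, in a data-dependent order, as a greedy rule does.

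We answer the question for nonnegative kernels with spectrum bounded above and below (Assumption 1). The table gives worst-case column counts for $\ell^{1+a}$ bits and relative accuracy $\ell^{-b}$, with $a,b$ fixed and $\ell\to\infty$.

| Solver | Kernels | Columns computed |
|---|---|---|
| Serial or asynchronous GCD with a column cache | nonnegative | $\Omega(b\,\ell\log\ell)$ |
| Algorithm 1 below | nonnegative, including Gaussian | at most $(\lfloor b/a\rfloor+1)\ell$ |
| Any solver with column access | nonnegative | at least $(\lceil b/a\rceil-o(1))\ell$ |
| Any solver with column access, $b>2$ | Gaussian | at least $(\lceil (b-2)/4\rceil-o(1))\ell$ |

Thus a cache of $M=\ell^a$ bits per sample can reduce the error by a factor of about $M$ per pass over the matrix, and in the worst case no solver does better. The lower bounds are the main contribution.

Section 2 reviews earlier work. Section 3 gives the model, the algorithm and the main theorems. Section 4 treats Gaussian kernels and multi-core solvers. All proofs are in the appendix.

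## 2 Related Work

**Kernel Caching.** LIBSVM [2] evicts the least recently used column, and [1] gives each core its own cache of this kind. Other replacement policies are studied in [3].

**Sparse Approximation.** Our algorithm is assembled from known ideas: sampling entries according to their magnitude [4], sparse preconditioning [5], and repeatedly minimizing a sketched quadratic model with exact gradients [6]. Nonnegativity of kernel matrices is also exploited in [7].

**Query Lower Bounds.** The kernel query bounds of [8, 9] allow unlimited memory, so they cannot exceed the cost of reading the matrix once. Linear convergence is optimal for positive definite systems accessed through matrix–vector products [10]. That result does not apply here, because a pass over the columns reveals much more than one product.

**Memory Lower Bounds.** The closest results concern regression in one pass [11] or from fresh random samples [12, 13]. In these models the solver cannot choose to reread data. To our knowledge, no earlier bound determines the tradeoff between memory, accuracy and adaptive column requests.

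Our proof borrows three ideas. One is to extract a communication problem from an access pattern, as is done for branching programs [15, 16]. The second is round elimination for pointer chasing [17]. The third is that a short description can predict a random matrix in only a few directions [14]. We give a volume form of this last principle, whose failure probability is small enough for a union bound over all access patterns. An expander inside the kernel then yields the exact leading constant.

## 3 Kernel SVM with Bounded Memory

As in [1], we consider the dual problem without a bias term:

$$\min_{0\le\alpha\le C}\ f(\alpha):=\tfrac12\alpha^TQ\alpha-e^T\alpha,\qquad Q_{ij}=y_iy_jK_{ij}. \tag{1}$$

**Notation:** The labels are $y\in\{\pm1\}^\ell$, and $e$ is the all-ones vector. The minimizer is $\alpha^*$, with value $f^*$. A feasible $\alpha$ is *$\epsilon$-accurate* if $f(\alpha)-f^*\le\epsilon(f(0)-f^*)$. Logarithms are natural.

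**Assumption 1.** *Constants $0<\mu\le1/2$, $L\ge3/2$ and $C\ge2$ are fixed.*

1. *(**Nonnegativity**) $K_{ij}\ge0$ for all $i,j$.*
2. *(**Bounded Spectrum**) $\mu I\preceq K\preceq LI$.*
3. *(**Column Access**) The solver knows the labels and has a free random seed. It learns about $K$ only by requesting columns, which it receives exactly.*
4. *(**Bounded Memory**) Between requests it keeps a state of $S$ bits. Each request is an arbitrary function of the step number, seed and state. The next state may also depend on the column received. The output is a function of the seed and final state.*

Computation between requests is unrestricted. A solver *has accuracy $\epsilon$* on a class if, on every instance of the class, its output is $\epsilon$-accurate with probability at least $2/3$. Its cost $T$ is the maximum number of requests it makes.

Algorithm 1 spends its memory on a few entries from every column.

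---

**Algorithm 1** Kernel SVM with a sampled cache

**Input:** sampling rate $\lambda$, number of passes $h$

1. For $j=1,\dots,\ell$: request column $j$, and store $K_{jj}$ and $r_j=\lceil\sum_iK_{ij}\rceil$. Store each off-diagonal $K_{ij}$ independently with probability $p_{ij}=\min\{1,\lambda r_jK_{ij}\}$.
2. Assign each pair of distinct indices to its endpoint $j$ with larger $r_j$, breaking ties by index. Set $P_{ij}=P_{ji}=Q_{ij}/p_{ij}$ if column $j$ stored that entry, and zero otherwise. Set $P_{jj}=Q_{jj}$.
3. Set $\alpha_0=0$ and $g=-e$. For $t=1,\dots,h$:
   - set $\alpha_t=\arg\min_{0\le\alpha\le C}\ g^T(\alpha-\alpha_{t-1})+\frac12(\alpha-\alpha_{t-1})^TP(\alpha-\alpha_{t-1})$;
   - if $t<h$, compute $g=Q\alpha_t-e$ with one pass over the columns.

**Output:** $\alpha_h$

---

**Theorem 2** (Upper bound). *Let $0<\eta\le1/2$ and $\lambda=6\log\ell/(\eta\mu)^2$. Under parts 1 and 2 of Assumption 1, Algorithm 1 requests $h\ell$ columns. With probability at least $1-3/\ell$, it stores at most $2\lambda(L+1)^2\ell$ off-diagonal entries and*

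$$f(\alpha_h)-f^*\le(2\eta)^{2h}(f(0)-f^*).$$

*For fixed $0<a<1$, $b>0$ and large $\ell$, this gives a solver with $\ell^{1+a}$ bits, accuracy $\ell^{-b}$ and cost $(\lfloor b/a\rfloor+1)\ell$.*

**Theorem 3** (Lower bound). *Fix $0<a<1$ and $b>0$. Under Assumption 1, every solver with $S\le\ell^{1+a}$ and accuracy $\ell^{-b}$ has cost*

$$T\ge(\lceil b/a\rceil-o(1))\,\ell .$$

**Corollary 4.** *In this setting the optimal cost is $(\lceil b/a\rceil+o(1))\ell$ if $b/a$ is not an integer. Otherwise it lies between $(b/a-o(1))\ell$ and $(b/a+1)\ell$.*

The optimal cost is therefore a staircase in $b/a$: an extra 99% of a pass does not improve the worst-case accuracy exponent at all. Algorithm 1 reads columns cyclically, so choosing columns greedily does not improve that exponent either.

We comment briefly on the constants. Theorem 2 is useful once the number of stored entries per sample is well above $(L/\mu)^2\log\ell$. The covtype problem in [1] has small $L$ but a large condition number, and we claim no practical speedup for it.

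## 4 Application to Multi-core Kernel SVM

### 4.1 The Gaussian kernel

The hard instances for Theorem 3 are sparse nonnegative matrices. With other parameters, the same construction gives matrices of the form $K_{ij}=\exp(-\|\mathbf a_i-\mathbf a_j\|^2/2)$ with $\mathbf a_i\in\mathbb R^\ell$.

**Theorem 5.** *Fix $b>2$. Every solver with $S\le\ell^2/\log^3\ell$ that has accuracy $\ell^{-b}$ on the Gaussian kernel instances satisfying Assumption 1 has cost*

$$T\ge(\lceil(b-2)/4\rceil-o(1))\,\ell .$$

Together with Theorem 2, this shows that the optimal Gaussian cost with $\ell^{1+a}$ bits is $\Theta(b\ell)$ for $b>2$, with constants depending only on $a$.

### 4.2 Asynchronous greedy coordinate descent

The lower bounds apply to multi-core solvers. Take the state to be all shared and private memory, and order the requests by their starting times. A core that computes a column gradually can be given the rounded column at once, in a buffer counted in $S$. The schedule may depend on the state and the seed.

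Caching whole columns does not attain these bounds.

**Proposition 6.** *Let $\ell$ be divisible by 8. There is an instance satisfying parts 1 and 2 of Assumption 1 with the following property. Run Algorithm 2 or 3 of [1] from $\alpha=0$, with any selection rule, partition, schedule and replacement policy, holding at most $\ell/8$ columns at a time. After $T$ columns have been computed, the relative error is at least $16^{-1-8T/\ell}$.*

The rate printed in [1, Theorem 2] contains the number of blocks $n$ in place of the dimension $N$. Its proof replaces $1/N$ by $1/n$ in front of a negative term, which is not valid. Dependence on the dimension is necessary, since every variable may need an update. We do not use that theorem.

### 4.3 Implementation Issues

**Parallelism.** Each pass of Algorithm 1 can be divided among the cores in any way. The subproblems are sparse and request no columns, so greedy coordinate descent can solve them in memory. Our cost measure does not count this work.

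**Other Access to the Data.** The lower bounds concern whole columns. They do not cover solvers that pay separately for individual entries or that inspect the feature vectors. For instance, they apply to the k-means step of [1] only if it is carried out through kernel columns.

**Conclusions** For well-conditioned nonnegative kernels, with $\ell^{1+a}$ bits and accuracy $\ell^{-b}$, we found the optimal number of kernel columns up to lower-order terms, except when $b/a$ is an integer. A sampled cache attains it, while greedy coordinate descent with a column cache loses at least a logarithmic factor. The exact constant for the Gaussian kernel remains open.

## A Appendix

The lower bound cuts a run into $h+1$ phases, each shorter than a pass. Every phase leaves some random block of $K$ unread. Working backward, we turn an accurate output into a short list of candidate solutions that is available one phase earlier. The last such list is independent of the block missed by the first phase, and is too short to locate the solution.

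Fix an integer $h\ge0$ and $0<\gamma<1/2$. Choose an integer $\rho$ and an even integer $d\ge4$ so large that

$$\frac{3h}{\sqrt d}+h(h+1)\Big(\frac1\rho+\frac3{\sqrt d}\Big)\le\frac{\gamma^{h+1}}2. \tag{2}$$

These constants, and $a,b$, stay fixed as $\ell\to\infty$. All asymptotic estimates are uniform over solvers and access patterns. Solver maps and selections are taken to be measurable.

For a vector of any dimension $n\le\ell$, write $\|z\|_*=\|z\|/\sqrt\ell$. Balls and distances refer to this norm. A ball of radius $r$ has volume $r^ne^{\pm O(\ell)}$. For $t\ge1$, a ball of radius $tr$ can be covered by $(2t+1)^n$ balls of radius $r$. Put

$$\delta=2\ell^{-b/2},\qquad p=e^{-\ell\sqrt{\log\ell}},$$

and note that $1/p=\ell^{o(\ell)}$.

**Definition 1** (Hard instances). For all large $\ell$, there is a simple $d$-regular graph whose adjacency matrix $H$ satisfies $\|H/d-ee^T/\ell\|\le3/\sqrt d$ [18]. Partition the indices into clusters with sizes in $[D,2D]$. Let $Z_{ij}=1$ if $i,j$ lie in the same cluster, including $i=j$, and $Z_{ij}=0$ otherwise.

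Let $W$ be symmetric, with independent $N(0,1/D)$ entries for pairs $i<j$ in the same cluster and zeros elsewhere, including the diagonal. Define

$$K=\Gamma+\tau Z+\omega H+\theta W,$$

where $\Gamma$ is diagonal and independent of $W$, with the following parameters.

| Instance | $D$ | $\omega$ | $\tau$ | $\theta$ | $\Gamma_{ii}$ |
|---|---|---|---|---|---|
| I | $\lceil\ell^a\log^3\ell\rceil$ | $1/(100d^2)$ | $\omega/D$ | $\omega/(\sqrt D\log\ell)$ | i.i.d. uniform on $[1-\omega,1]$ |
| II | $\ell$ | $1/(100\ell)$ | $\omega$ | $\omega/\log\ell$ | $1-\omega$ |

Fix any labels $y$ and write $x=K^{-1}y$. Let $\mathcal G$ be the event that $\max_{i,j}|W_{ij}|\le\log\ell/\sqrt D$ and $\theta\|W\|\le\omega/10$.

Instance I is used for Theorem 3 and Instance II for Theorem 5. In both cases the memory bound gives

$$S\le\ell D/\log^3\ell. \tag{3}$$

**Lemma 1.** *We have $\Pr(\mathcal G)\to1$. On $\mathcal G$, for large $\ell$:*

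1. *$K$ is nonnegative, its spectrum lies in $[0.9,1.1]$, and $\|x-y\|_\infty\le1/9$.*
2. *Every $\ell^{-b}$-accurate $\alpha$ satisfies $\|y\circ\alpha-x\|_*\le\delta$, where $\circ$ is the entrywise product.*
3. *Instance II is a Gaussian kernel matrix.*

*Proof.* The entry bound follows from Gaussian tails and a union bound. Each cluster block of $W$ has norm at most an absolute constant, except with probability $4e^{-D}$ [19, Corollary 4.4.8]. Since $\theta=o(\omega)$, we get $\Pr(\mathcal G)\to1$.

On $\mathcal G$ we have $\theta|W_{ij}|\le\tau Z_{ij}$, so $K$ is nonnegative. Each absolute row sum of $K-I$ is at most $(d+1)\omega+4D\tau\le0.1$. This bounds the spectrum, and the Neumann series gives $\|x-y\|_\infty\le1/9$.

The unconstrained minimizer $y\circ x$ of $f$ has entries in $[8/9,10/9]$, so it equals $\alpha^*$. Hence $f(0)-f^*=e^T\alpha^*/2\le5\ell/9$, while $f(\alpha)-f^*\ge0.45\|\alpha-\alpha^*\|^2$. Part 2 follows.

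For Instance II put $G_{ij}=\log(K_{ij}/\tau)$ and $W'=W/\log\ell$. Then $G_{ii}=\log(100\ell)$, and $G_{ij}=\log(1+H_{ij}+W'_{ij})$ for $i\ne j$. Since $|W'_{ij}|\le\ell^{-1/2}$, the difference $|G_{ij}-W'_{ij}|$ is at most $1$ on edges of $H$ and at most $1/\ell$ on other off-diagonal pairs. The off-diagonal part of $G$ therefore has norm at most $d+2$, so $G\succeq0$. Writing $G_{ij}=\langle\mathbf a_i,\mathbf a_j\rangle$ gives $\|\mathbf a_i-\mathbf a_j\|^2/2=-\log K_{ij}$. ∎

**Definition 2** (Patterns). Let $R=(h+1)\rho$. A *pattern* is a sequence of index sets $I_1,\dots,I_R$, called *windows*, each of size at most $(1-\gamma)\ell/\rho$. Consecutive groups of $\rho$ windows form *phases* $0,\dots,h$. There are at most $2^{R\ell}$ patterns.

**Lemma 2.** *For every pattern there are sets $U_0,\dots,U_h$ of a common size $u=\Omega(\ell)$ such that:*

1. *No window of phase $j$ meets $U_j$.*
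2. *No window meets both $U_{j-1}$ and $U_j$.*
3. *$U_{j-1}$ and $U_j$ are disjoint, and $H_{U_jU_{j-1}}$ is a permutation matrix.*

*Proof.* Let $V_j$ be the set of indices outside all windows of phase $j$, so $|V_j|\ge\gamma\ell$. Let $\Lambda_j$ be its diagonal indicator matrix. For a random walk $i_0,\dots,i_h$ on $H$ with uniform start,

$$\Pr(i_j\in V_j\text{ for all }j)=\ell^{-1}e^T\Lambda_h(H/d)\Lambda_{h-1}\cdots(H/d)\Lambda_0e\ \ge\ \gamma^{h+1}-3h/\sqrt d.$$

The inequality follows by replacing the factors $H/d$ by $ee^T/\ell$ one at a time.

A given step has both endpoints in a given window with probability at most $\rho^{-2}+3/(\rho\sqrt d)$. Sum over the $h$ steps and $R$ windows and use (2). With probability at least $\gamma^{h+1}/2$, the walk has $i_j\in V_j$ for all $j$ and has no step inside a window.

Classify these walks by recording, for each $j$, which windows contain $i_j$. There are at most $2^{R(h+1)}$ classes, so one class contains $\Omega(\ell)$ walks. Each walk comes within graph distance one of only $O(1)$ other walks. We can therefore select $u=\Omega(\ell)$ walks from this class at pairwise graph distance at least two.

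Let $U_j$ consist of their $j$-th vertices. Part 1 holds because $U_j\subseteq V_j$. Part 2 holds because the walks share a class and have no step inside a window. Part 3 follows from their separation. ∎

Put $m=\lfloor D/\log\ell\rfloor$ and $q=\lfloor D/\log^2\ell\rfloor$, and let $\phi$ denote standard Gaussian measure.

**Lemma 3.** *Let $|U|=u=\Omega(\ell)$ and $B=W_{UU}$. There is a set $E\subseteq U$, depending only on $U$ and of size $u-o(\ell)$, such that:*

1. *For fixed $v\in\mathbb R^U$ with all $|v_i|\ge8/9$, the density of $(\theta Bv)_E$ is at most $\theta^{-u}\ell^{o(\ell)}$.*
2. *For any fixed family of sets $Y(v)\subseteq\mathbb R^E$, each of volume at most $V$,*

$$\mathbb E_B\Big[\phi\{v:(\theta Bv)_E\in Y(v)\}^q\Big]\le\big(V\theta^{-u}\ell^{o(\ell)}\big)^q.$$

*Proof.* In each cluster, split the indices of $U$ into consecutive chunks of size $m$, ignoring a remainder of size less than $m$. From every chunk except the last, put $r=m-q$ indices into $E$. Then $|E|\ge(1-q/m)(u-2m\ell/D)=u-o(\ell)$.

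For $i\in E$, call the entries $B_{ik}$ with $k$ in the next chunk *fresh for $i$*. These are disjoint families of independent variables. Condition on all other independent entries, and expose the fresh entries row by row in chunk order. Row $i$ involves only conditioned entries, entries already exposed, and its own fresh entries.

In part 1, the conditional variance of $(\theta Bv)_i$ is at least $(8/9)^2\theta^2m/D$. Multiplying the resulting density bounds proves the claim, since $(D/m)^\ell=\ell^{o(\ell)}$.

For part 2, draw $v^1,\dots,v^q$ independently from $\phi$. For a chunk $c$, let $X_c$ be the $m\times q$ matrix with columns $v^t_c$. Let $\chi_{c,t}$ be the Euclidean distance of its $t$-th column from the span of the earlier columns.

Given these vectors, a row $i$ whose next chunk is $c$ produces a conditionally Gaussian vector $((\theta Bv^t)_i)_{t\le q}$ with covariance $\theta^2X_c^TX_c/D$. Since $\det X_c^TX_c=\prod_t\chi_{c,t}^2$, the joint density of all the vectors $(\theta Bv^t)_E$ is at most

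$$\Xi=\prod_c\prod_{t=1}^q\Big(\frac{\sqrt D}{\theta\chi_{c,t}}\Big)^r,$$

where $c$ ranges over the chunks that are not first in their cluster.

The $\chi_{c,t}$ are independent chi variables with $m-t+1\ge r+1$ degrees of freedom. Negative moments decrease with the degrees of freedom, so for an absolute constant $c_0$,

$$\mathbb E\chi_{c,t}^{-r}\le\frac{\int_0^\infty e^{-s^2/2}ds}{\int_0^\infty s^re^{-s^2/2}ds}\le(c_0/\sqrt r)^r.$$

Thus $\mathbb E\,\Xi\le(c_0\sqrt{D/r}/\theta)^{q|E|}\le(\theta^{-u}\ell^{o(\ell)})^q$. By Fubini's theorem, the expectation in part 2 is the probability that $(\theta Bv^t)_E\in Y(v^t)$ for every $t$. This is at most $V^q\,\mathbb E\,\Xi$. ∎

**Definition 3** (Lists). Fix a deterministic solver satisfying (3), with $T\le(h+1)(1-2\gamma)\ell$. Divide its steps into $R$ consecutive intervals of length at most $\lceil T/R\rceil$, which is at most $(1-\gamma)\ell/\rho$ for large $\ell$.

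Fix a pattern, with sets $U_j$ from Lemma 2. The *restricted run* follows the solver, but enters a permanent abort state if interval $s$ attempts a request outside $I_s$. Let $\Pi_j$ record its states at the ends of all intervals in phases $0,\dots,j$.

Put $B_j=W_{U_jU_j}$, except that $B_0=\Gamma_{U_0U_0}$ in Instance I. A *$j$-list* is a finite subset of $\mathbb R^\ell$ determined by $\Pi_j$ and all random entries outside $B_j$. It *hits* if $\mathcal G$ holds and one of its points is within distance $\delta$ of $x$.

Only columns in $U_j$ depend on $B_j$, and phase $j$ of the restricted run reads none of them. A $j$-list is therefore already determined by $\Pi_{j-1}$ and the entries outside $B_j$. In particular, a $0$-list is independent of $B_0$.

**Lemma 4.** *Let $1\le j\le h$ and $N\ge1$. For every $j$-list of size at most $N$, there is a $(j-1)$-list of size at most $N(\theta\omega)^{-u}\ell^{o(\ell)}$ whose hitting probability is smaller by at most $2p$.*

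*Proof.* Write $A=B_{j-1}$, $B=B_j$, $U'=U_{j-1}$ and $U=U_j$. Condition on all random entries outside $A$ and $B$.

By Lemma 2, each interval of the restricted run reads at most one of these two blocks. Hence every event $\{\Pi_{j-1}=\pi\}$ is a product set in $(A,B)$, and the blocks are independent given $\pi$. Let $\nu_\pi$ be the conditional law of $B$. The old list is determined by $(\pi,A)$. We must construct the new list from $(\pi,B)$.

*Step 1: if the old list hits, then $B$ is predictable near $x_U$.* The rows of $K$ in $U$ do not involve $A$. Thus

$$(Kz-y)_U=\theta Bz_U-\psi(z)$$

for a function $\psi$ that depends on neither block. Define

$$\mathcal B_z=\{B':\ \theta\|B'\|\le1,\ \|\theta B'z_U-\psi(z)\|_*\le2\delta\}.$$

If the list hits at $z$, then $B\in\mathcal B_z$, because $\|K\|\le1.1$. Given $(\pi,A)$, a union bound shows that the probability of hitting at a point with $\nu_\pi(\mathcal B_z)<p/N$ is at most $p$.

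Suppose the list hits at a point with $\nu_\pi(\mathcal B_z)\ge p/N$. If $\|v-x_U\|_*\le\delta$, then $\|\theta B'v-\psi(z)\|_*\le4\delta$ for every $B'\in\mathcal B_z$, including $B$. With $E$ from Lemma 3, define

$$Y_\pi(v)=\Big\{w\in\mathbb R^E:\ \nu_\pi\{B':\|(\theta B'v)_E-w\|_*\le8\delta\}\ge p/N\Big\},$$

$$\mathcal P_\pi(B)=\{v:(\theta Bv)_E\in Y_\pi(v)\}.$$

We have shown that the ball of radius $\delta$ about $x_U$ lies in $\mathcal P_\pi(B)$.

*Step 2: few vectors are predictable.* Integrating over $w$ the probability in the definition of $Y_\pi(v)$ gives the volume of a ball of radius $8\delta$ in $\mathbb R^E$. Hence

$$\operatorname{vol}Y_\pi(v)\le(N/p)(8\delta)^{|E|}e^{O(\ell)}\le N\delta^u\ell^{o(\ell)}.$$

For each fixed $\pi$, apply Lemma 3 and Markov's inequality under the original Gaussian law of $B$. Except with probability $e^{-q\ell}$,

$$\phi(\mathcal P_\pi(B))\le N(\delta/\theta)^u\ell^{o(\ell)}. \tag{4}$$

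There are at most $(2^S+1)^R$ values of $\pi$, and (3) gives $S=o(q\ell)$. So (4) holds for all $\pi$ simultaneously, except with probability $e^{-q\ell/2}\le p$. If it fails for the actual $\pi$, we output the empty list.

Otherwise, consider the points $v$ with $\|v\|_*\le2$ whose $\delta$-ball lies in $\mathcal P_\pi(B)$. Choose a maximal $2\delta$-separated subset $\mathcal V$ of them. Its $\delta$-balls have disjoint interiors, and each has Gaussian measure at least $\delta^ue^{-O(\ell)}$. Therefore

$$|\mathcal V|\le N\theta^{-u}\ell^{o(\ell)}. \tag{5}$$

Outside the two exceptional events, a hit of the old list implies that $x_U$ is within $2\delta$ of $\mathcal V$.

*Step 3: extend candidates for $x_U$ to candidates for $x$.* Fix $v\in\mathcal V$. Let $\mathcal X_v$ be the set of solutions $x$ with $\|x_U-v\|_*\le2\delta$ that arise as $A$ ranges over all its values compatible with $\mathcal G$. This set is determined without knowing $A$. We cover it by $\omega^{-u}\ell^{o(\ell)}$ balls of radius $\delta$.

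The vector $\tau Zx$ is constant on clusters and has entries in $[-1,1]$. Split $\mathcal X_v$ into at most $(3/\delta)^{\ell/D}=\ell^{o(\ell)}$ classes, within each of which every such entry varies by at most $\delta$.

Let $z=x-x'$ be the difference of two members of a class, and let $K$ be the matrix belonging to $x$. The two matrices agree in all rows outside $U'$, so

$$(Kz)_{\overline{U'}}=0,\qquad\|z_U\|_*\le4\delta,\qquad\|\tau Zz\|_*\le\delta.$$

Since $\|K-I-\tau Z\|\le(d+2)\omega$, the rows outside $U'$ give

$$\|z_{\overline{U'}}\|_*\le(d+2)\omega\|z\|_*+\delta. \tag{6}$$

Since $H_{UU'}$ is a permutation matrix, the rows in $U$ give

$$\omega\|z_{U'}\|_*\le5\delta+\omega d\|z_{\overline{U'}}\|_*+0.1\,\omega\|z\|_*. \tag{7}$$

We have $(d+1)(d+2)\omega\le0.1$. Combining (6) and (7) yields

$$\|z\|_*\le5\delta/\omega+(d+1)\delta+0.2\|z\|_*,$$

so $\|z\|_*\le8\delta/\omega$.

Now split each class into $\omega^{-u}e^{O(\ell)}$ subclasses in which the $u$-dimensional vectors $x_{U'}$ have diameter at most $\delta$. Within a subclass, (6) gives $\|z\|_*\le2\delta+0.1\|z\|_*$. A subclass thus has diameter at most $3\delta$ and is covered by $7^\ell$ balls of radius $\delta$.

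The centers of these balls, over all $v\in\mathcal V$, form the new list. Its size bound follows from (5). ∎

**Proof of Theorems 3 and 5**

*Proof.* Fix a deterministic solver and a pattern as in Definition 3.

We first bound the hitting probability of a $0$-list of size at most $N$. Condition on all entries outside $B_0$, which fixes the list. Project its points onto the box $\|z-y\|_\infty\le1/9$. This preserves every hit and ensures that $|z_i|\ge8/9$.

A hit at $z$ requires $\|(Kz-y)_{U_0}\|_*\le2\delta$. In Instance I, the independent uniform diagonal entries give $(Kz)_{U_0}$ a density at most $(9/(8\omega))^u$. In Instance II, part 1 of Lemma 3 bounds the density on the rows in $E$. In both cases the hitting probability is at most

$$N(\delta/\theta_0)^u\ell^{o(\ell)},$$

where $\theta_0=\omega$ in Instance I and $\theta_0=\theta$ in Instance II.

If the restricted run outputs $\hat\alpha$, form the $h$-list $\{y\circ\hat\alpha\}$. If it aborts, use the empty list. Applying Lemma 4 $h$ times shows that this list hits with probability at most

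$$2hp+\Big(\frac{\delta}{\theta_0(\theta\omega)^h}\Big)^u\ell^{o(\ell)}. \tag{8}$$

We now choose $h$.

- In Instance I, the ratio in (8) is $\ell^{(ha-b)/2+o(1)}$. Take $h=\lceil b/a\rceil-1$.
- In Instance II, it is $\ell^{2h+1-b/2+o(1)}$. Take $h=\lceil(b-2)/4\rceil-1$.

In each case the exponent tends to a negative constant. Since $u=\Omega(\ell)$, expression (8) is at most $2hp+\ell^{-\Omega(\ell)}$.

Every actual run coincides with the restricted run for its own pattern. By Lemma 1 and a union bound over patterns, the solver is $\ell^{-b}$-accurate on $\mathcal G$ with probability at most

$$2^{R\ell}\big(2hp+\ell^{-\Omega(\ell)}\big)=o(1).$$

Averaging over the seed gives the same bound for randomized solvers. But $\Pr(\mathcal G)\to1$, and every instance in $\mathcal G$ belongs to the relevant class. A solver with accuracy $\ell^{-b}$ must therefore have $T>(h+1)(1-2\gamma)\ell$ for all large $\ell$. Since $\gamma$ was arbitrary, both theorems follow. ∎

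**Proof of Theorem 2**

*Proof.* By nonnegativity, the expected number of stored off-diagonal entries is at most

$$\lambda\sum_jr_j^2\le\lambda(\|Ke\|+\sqrt\ell)^2\le\lambda(L+1)^2\ell.$$

By Chebyshev's inequality, the number exceeds twice this bound with probability at most $1/\ell$.

The matrix $P-Q$ is a sum of independent symmetric mean-zero matrices, one for each pair. Pairs with sampling probability zero or one contribute nothing. Every other summand has norm at most $K_{ij}/p_{ij}\le1/\lambda$. The sum of the second moments is diagonal, with $i$-th entry at most

$$\sum_j\frac{K_{ij}}{\lambda\max(r_i,r_j)}\le\frac1\lambda.$$

The matrix Bernstein inequality [20, Theorem 1.4] gives, for $s\le1$,

$$\Pr(\|P-Q\|\ge s)\le2\ell\exp\Big(-\frac{s^2/2}{1/\lambda+s/(3\lambda)}\Big)\le2\ell e^{-3\lambda s^2/8}.$$

So $\|P-Q\|\le\eta\mu$ except with probability $2/\ell$. Assume this holds. Then $P\succeq\mu I/2$.

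Let $\Delta_t=f(\alpha_t)-f^*$ and $w=(P-Q)(\alpha_t-\alpha_{t-1})$. The gradient of the subproblem at $\alpha_t$ is $\nabla f(\alpha_t)+w$, so $\alpha_t$ also minimizes $f(\alpha)+w^T\alpha$ over the box. Strong convexity gives

$$\Delta_t\le w^T(\alpha^*-\alpha_t)-\tfrac\mu2\|\alpha^*-\alpha_t\|^2\le\frac{\|w\|^2}{2\mu}\le\eta^2\big(\sqrt{\Delta_t}+\sqrt{\Delta_{t-1}}\big)^2,$$

where the last step uses $\|\alpha_s-\alpha^*\|^2\le2\Delta_s/\mu$. Hence $\Delta_t\le(2\eta)^2\Delta_{t-1}$.

For the final claim, take $\eta=\ell^{-a/2}\log^2\ell$ and $h=\lfloor b/a\rfloor+1$, and abort if the sample exceeds its size bound. Then $(2\eta)^{2h}=o(\ell^{-b})$, and $O(\ell^{1+a}/\log^3\ell)$ numbers are stored.

It remains to account for rounding. The subproblem solution is $2/\mu$-Lipschitz in its linear term. Perturbing $P$ by $P'$ amounts to perturbing that term by $P'(\alpha_t-\alpha_{t-1})$. All quantities are polynomially bounded, $h$ is constant, and $f(0)-f^*\ge\ell/(2L)$, as evaluation at $e/L$ shows. Thus $O(\log\ell)$ bits per number change the relative error by $o(\ell^{-b})$, and the total memory is below $\ell^{1+a}$ bits. ∎

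**Proof of Proposition 6**

*Proof.* Give each label to half of the samples. Set $K_{ii}=1$, set $K_{ij}=1/\ell$ for opposite labels, and set all other entries to zero. The spectrum lies in $[1/2,3/2]$, the minimizer is $\alpha^*=2e$, and $f(0)-f^*=\ell$.

Write $z=2e-\alpha$. An update of coordinate $i$ sets

$$z_i\leftarrow\frac1\ell\sum_{j:y_j\ne y_i}\hat z_j,$$

where $\hat z_j$ is the value of $z_j$ reflected in the maintained gradient entry when it is read. By induction all values lie in $[0,2]$, so the projection has no effect.

Divide the run into periods of $\ell/8$ column computations. At most $\ell/4$ columns are available during a period, so at least $\ell/4$ variables of each label remain untouched. If all values before the period are at least $\zeta$, then every value written during it is at least $\zeta/4$.

After $T$ computations we therefore have $z_i\ge2\cdot4^{-1-8T/\ell}$ for all $i$. It follows that $f(\alpha)-f^*\ge\|z\|^2/4\ge\ell\cdot16^{-1-8T/\ell}$. ∎
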